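# Optimal Generalization Error Bounds via Two-Point Reduction of Auxiliary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aminian, Masiha, Toni and Rodrigues bounded the expected generalization error by the $\alpha$-Jensen-Shannon information between the hypothesis and a training sample, assuming a sub-Gaussian loss under a mixture distribution. We determine the best possible bound of this kind, for every $\alpha\in(0,1)$, every value of the information, every sample size and every envelope on the cumulant generating function. The proof rests on a reduction theorem: any pair of train and test loss distributions can be replaced by a two-point pair with the same means, no larger divergences from the mixture, and no larger exponential moments under the mixture. For sub-Gaussian losses the optimal bound is strictly below the earlier one whenever the information is positive. For the companion $\alpha$-Rényi bound, we show that the optimal leading constant is the minimum of the two sub-Gaussian parameters, rather than their quadratic mean.

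**Index Terms:** Expected generalization error, $\alpha$-Jensen-Shannon information, $\alpha$-Rényi information, sharp inequalities, distribution mismatch.

## I. Introduction

An algorithm whose output reveals little about its training data cannot overfit by much. Russo and Zou [2] and Xu and Raginsky [3] made this precise with mutual information, and Bu *et al.* [4] refined it to individual samples. Mutual information can be infinite, however. The auxiliary distribution method (ADM) of Aminian *et al.* [1] avoids this by comparing the joint and product laws with a third distribution. It yields a bound in the $\alpha$-Jensen-Shannon ($\alpha$-JS) information, which is always finite, and a bound in the $\alpha$-Rényi information.

Several later works use related divergences. Wang and Mao [5] give conditional $f$-information bounds. Dong *et al.* [6] obtain exactly tight bounds for bounded losses by binarizing the loss, and Lu *et al.* [7] extend this approach to leave-$m$-out supersamples. These results do not identify what a tail assumption and a given amount of information imply.

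That question is an extremal problem. If the reference distribution and the loss are fully known, Agrawal and Horel [8] solve it by convex duality. If means and variances are prescribed, Nishiyama [9], [10] shows that two-point laws are extremal for several divergences. In particular, [9, Theorem 2] yields the optimal sub-Gaussian JS bound at $\alpha=1/2$, but that argument relies on the symmetry of the divergence. Under sub-Gaussian constraints, two-point reductions appear in Leskelä and Zhukov [11] and Zhang [12]. The conditioning argument in [12] settles our problem when the information takes its largest possible value. To our knowledge, the remaining cases were open.

Our contributions are the following.

1. We prove a two-point reduction that controls all exponential moments and several divergences simultaneously (Theorem 1).
2. We deduce the optimal form of [1, Theorem 2], and of [1, Theorem 1] with the mixture as auxiliary distribution, for an arbitrary tail envelope (Theorems 2 and 3).
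3. For sub-Gaussian losses we give a closed-form bound that strictly improves [1, Theorem 2] for every $\alpha$ (Theorem 4).
4. We find the optimal leading constant in the $\alpha$-Rényi bound [1, Theorem 3]. The gain can be an arbitrarily large factor (Theorem 5).

## II. Problem Formulation

### A. Notations

Logarithms are natural, and $\bar x=1-x$ for $x\in[0,1]$. We fix $\alpha\in(0,1)$. The binary entropy is $h$, and $h^{-1}$ is its inverse with values in $[0,1/2]$. We write $\mathrm{kl}(u\|m)$ for the KL divergence between $\mathrm{Bern}(u)$ and $\mathrm{Bern}(m)$, and $\operatorname{logit}y=\log(y/\bar y)$.

### B. Framework of Statistical Learning

A training set $S=(Z_1,\dots,Z_n)$ is drawn i.i.d. from $\mu$, and an algorithm $P_{W|S}$ outputs a hypothesis $W$. Put
$$Q=P_W\otimes\mu,\qquad P_i=P_{W,Z_i},\qquad M_i=\alpha Q+\bar\alpha P_i .$$
The loss $\ell(w,z)\ge0$ is assumed integrable under each $M_i$. The expected generalization error is
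$$\overline{\mathrm{gen}}=\frac1n\sum_{i=1}^n\Delta_i,\qquad \Delta_i=\mathbb E_Q[\ell]-\mathbb E_{P_i}[\ell].$$

### C. Information Measures

For $M=\alpha Q+\bar\alpha P$ and densities $p,q$, let
$$\mathrm{JS}_\alpha(P\|Q)=\alpha\,\mathrm{KL}(Q\|M)+\bar\alpha\,\mathrm{KL}(P\|M),\qquad \mathrm R_\alpha(P\|Q)=-\frac1{\bar\alpha}\log\int p^\alpha q^{\bar\alpha}.$$
Set $A_i=\mathrm{KL}(Q\|M_i)$ and $B_i=\mathrm{KL}(P_i\|M_i)$. The $\alpha$-JS information is
$$J_i=I^\alpha_{\mathrm{JS}}(W;Z_i)=\alpha A_i+\bar\alpha B_i\in[0,h(\alpha)].$$
We normalize the $\alpha$-Rényi information as $K_i=\frac2\alpha\mathrm R_\alpha(P_i\|Q)$. For $Q=\mathrm{Bern}(u)$ and $P=\mathrm{Bern}(v)$, the $\alpha$-JS divergence is
$$j_\alpha(u,v)=h(m)-\alpha h(u)-\bar\alpha h(v),\qquad m=\alpha u+\bar\alpha v .$$

### D. Definitions

The cumulant generating function (CGF) of $X$ is $\Lambda_X(\lambda)=\log\mathbb E e^{\lambda(X-\mathbb EX)}\in[0,\infty]$. We call $X$ $\sigma$-sub-Gaussian if $\Lambda_X(\lambda)\le\sigma^2\lambda^2/2$ for all real $\lambda$.

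**Lemma 1** (Kearns–Saul inequality and its sharpness [13]–[15]). *For $m\in(0,1)$ let*
$$\kappa(m)=\frac{\log(\bar m/m)}{1-2m},\qquad \kappa(1/2)=2 .$$
*For $L\geq0$, the variable $L\cdot\mathrm{Bern}(m)$ is $\sigma$-sub-Gaussian if and only if $L\le\sigma\sqrt{2\kappa(m)}$.*

**Definition 1.** Let $\mathcal E$ be the class of continuous $g:[0,1]\to\mathbb R$ that are $C^2$ on $(0,1)$, with $g''>0$ and $V_g:=1/g''$ concave.

This is the class of Latała and Oleszkiewicz [16], taken on the unit interval. It is closed under positive linear combinations, because $(v_j)_j\mapsto(\sum_j\pi_j/v_j)^{-1}$ is concave and non-decreasing. It contains $-h$, for which $V_{-h}(y)=y\bar y$.

### E. Bounds from the Auxiliary Distribution Method

If $\ell$ is $\sigma$-sub-Gaussian under every $M_i$, then [1, Theorem 2] gives
$$|\overline{\mathrm{gen}}|\le\frac\sigma n\sum_{i=1}^n\sqrt{\frac{2J_i}{\alpha\bar\alpha}}. \tag{1}$$
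If $\ell$ is $\sigma$-sub-Gaussian under $Q$ and $\gamma$-sub-Gaussian under every $P_i$, then [1, Theorem 3] gives
$$|\overline{\mathrm{gen}}|\le\frac1n\sum_{i=1}^n\sqrt{(\alpha\sigma^2+\bar\alpha\gamma^2)K_i}. \tag{2}$$

## III. Upper Bounds on the Expected Generalization Error via Two-Point Reduction

### A. $\alpha$-Jensen-Shannon-Based Upper Bound

In the next theorem, $X$ stands for the loss and $\eta$ for $\alpha\,\mathrm dQ/\mathrm dM_i$, both under $M_i$. Proofs omitted from this subsection are in Appendix A.

**Theorem 1** (Two-point reduction). *Let $X$ be integrable, let $\eta\in[0,1]$ be a random variable on the same space with $\mathbb E\eta=\alpha$, and let $g_1,\dots,g_k\in\mathcal E$. There is a random pair $(Y,\zeta)$, taking at most two values in $\mathbb R\times[0,1]$, such that*
$$\mathbb EY=\mathbb EX,\qquad \mathbb E\zeta=\alpha,\qquad \mathbb E[Y\zeta]=\mathbb E[X\eta], \tag{3}$$
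$$\mathbb Eg_j(\zeta)\le\mathbb Eg_j(\eta)\quad\text{for } j=1,\dots,k, \tag{4}$$
$$\operatorname{Var}Y\le\operatorname{Var}X,\qquad \mathbb Ee^{\lambda Y}\le\mathbb Ee^{\lambda X}\quad\text{for all }\lambda\in\mathbb R. \tag{5}$$

Conditioning on an event would give (4) and (5), but in general it changes $\mathbb E[X\eta]$. Instead we move along a curve of pairs satisfying (3) and (4). At each point, convex duality (as in [8]) gives one exponent at which (5) holds. A sign-change argument, of the kind used for Chebyshev systems [17], shows that (5) can fail on only one side of that exponent. The side is different at the two ends of the curve, so at some point (5) does not fail at all.

*Proof.* If $\operatorname{Cov}(X,\eta)=0$, take $(Y,\zeta)=(\mathbb EX,\alpha)$. Otherwise, since the statement is invariant under invertible affine maps of $X$, we may assume $\mathbb EX=\mathbb E[X\eta]=\alpha$. If $\eta\in\{0,1\}$ almost surely, then $\mathbb E[X|\eta]=\eta$, and $Y=\zeta=\eta$ works by Jensen's inequality. In the remaining case, strict convexity gives
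$$g(\alpha)<\mathbb Eg(\eta)<\alpha g(1)+\bar\alpha g(0)\qquad\text{for all }g\in\mathcal E. \tag{6}$$
Until Step 6 we also assume that, for some $c,C>0$,
$$c\,y\bar y\le V_{g_j}(y)\le C\,y\bar y\qquad\text{for all $j$ and } y\in(0,1). \tag{7}$$
Every convex combination $g_\pi=\sum_j\pi_jg_j$ then lies in $\mathcal E$ and satisfies (7).

*Step 1: A curve of candidates.* For $r,s\ge0$, let $(Y,\zeta)$ equal $(b,\zeta_b)$ with probability $p$ and $(a,\zeta_a)$ otherwise, where
$$a=-r,\quad b=1+s,\quad p=\frac{\alpha+r}{1+r+s},\quad \zeta_a=\frac{\alpha s}{\bar\alpha+s},\quad \zeta_b=\frac{\alpha(1+r)}{\alpha+r}.$$
Direct computation gives (3), and also $\mathbb E|\zeta-\alpha|=2\alpha\bar\alpha/(1+r+s)$.

Let $H_g(r,s)=\mathbb Eg(\zeta)-\mathbb Eg(\eta)$. The number $\mathbb Eg(\zeta)$ is the height at $\alpha$ of the chord of $g$ over $[\zeta_a,\zeta_b]$. Hence $H_g$ is continuous and strictly decreasing in each variable. By (6), it is positive at the origin and has a negative limit as $r+s\to\infty$.

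For each $\tau\in[0,1]$ there is therefore a unique $\rho(\tau)>0$ such that $\max_jH_{g_j}=0$ at $(r_\tau,s_\tau)=\rho(\tau)(\bar\tau,\tau)$, and $\rho$ is continuous. The corresponding pairs $(Y_\tau,\zeta_\tau)$ satisfy (3) and (4).

Let $\Gamma$ be the set of $(\tau,\pi)$, with $\pi$ a probability vector, such that $H_{g_\pi}(r_\tau,s_\tau)=0$. It is compact, and its fibre over each $\tau$ is non-empty and convex. It follows that $\Gamma$ is connected. Indeed, a partition into two non-empty closed sets could not split a fibre, so it would project to such a partition of $[0,1]$.

*Step 2: Sign pattern.* Put $D_\tau(x)=\mathbb E(X-x)_+-\mathbb E(Y_\tau-x)_+$. Since
$$\mathbb E(Y_\tau-x)_+=\max\{\alpha-x,\;p(b-x),\;0\},$$
we have $D_\tau\ge0$ outside $(a,b)$. For convex $\varphi\in C^2(\mathbb R)$, Taylor's formula at $\alpha$ and Tonelli's theorem give
$$\mathbb E\varphi(X)-\mathbb E\varphi(Y_\tau)=\int\varphi''D_\tau\,\mathrm dx\in(-\infty,\infty]. \tag{8}$$
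Define $F_\tau(\lambda)=\int e^{\lambda x}D_\tau(x)\,\mathrm dx$. By (8), this equals $(\mathbb Ee^{\lambda X}-\mathbb Ee^{\lambda Y_\tau})/\lambda^2$ for $\lambda\ne0$, and $(\operatorname{Var}X-\operatorname{Var}Y_\tau)/2$ for $\lambda=0$. For fixed $\lambda$, it is either continuous in $\tau$ or identically $+\infty$.

We need a $\tau$ with $F_\tau\ge0$ everywhere. Suppose, for a contradiction, that every $F_\tau$ takes a negative value.

The set $\{D_\tau<0\}$ is then non-empty. It is the set where the convex function $\mathbb E(X-x)_+-p(b-x)$ is negative, so it is an interval $(x_1,x_2)\subseteq(a,b)$. That convex function is strictly positive outside $[x_1,x_2]$ and depends continuously on $\tau$. Hence $x_1$ and $x_2$ are continuous in $\tau$, and $x_2-x_1$ is bounded away from zero on $[0,1]$.

*Step 3: One good exponent.* Let $(\tau,\pi)\in\Gamma$ with $0<\tau<1$, and write $g=g_\pi$. Then $0<\zeta_a<\zeta_b<1$, and by (7), $g'$ maps $(0,1)$ onto $\mathbb R$. Let $\theta$ be the affine function with $\theta(a)=g'(\zeta_a)$ and $\theta(b)=g'(\zeta_b)$, and let $t>0$ be its slope. Define
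$$\xi=(g')^{-1}\circ\theta,\qquad \omega=V_g\circ\xi,\qquad \varphi(x)=\max_{0\le y\le1}\{y\theta(x)-g(y)\}.$$
The maximum is attained at $y=\xi(x)$. We have $\xi'=t\omega$, $\varphi'=t\xi$ and $\varphi''=t^2\omega$. The right derivative of $\log\omega$ is $t\,(V_g)'_+\circ\xi$, which is non-increasing. Thus $\omega$ is log-concave.

Using (3), the definition of $\Gamma$, and $\zeta_\tau=\xi(Y_\tau)$, we get
$$\mathbb E\varphi(X)\ge\mathbb E[\eta\,\theta(X)]-\mathbb Eg(\eta)=\mathbb E[\zeta_\tau\theta(Y_\tau)]-\mathbb Eg(\zeta_\tau)=\mathbb E\varphi(Y_\tau).$$
So $\int\omega D_\tau\ge0$ by (8). Set
$$\lambda_0(\tau,\pi)=\frac{\log\omega(x_2)-\log\omega(x_1)}{x_2-x_1}.$$
By log-concavity, $\omega(x_1)e^{\lambda_0(x-x_1)}-\omega(x)$ is non-positive on $(x_1,x_2)$ and non-negative elsewhere. Its product with $D_\tau$ is therefore non-negative, and integration gives
$$F_\tau(\lambda_0)\ge0. \tag{9}$$

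*Step 4: The ends of the curve.* The function $\lambda_0$ is continuous where $0<\tau<1$. The following estimates are uniform in $\pi$.

As $\tau\to0$, we have $\zeta_a\to0$, while $\zeta_b$ has a limit in $(\alpha,1)$ and $b-a$ stays bounded. By (7),
$$t\ge\frac{\operatorname{logit}\zeta_b-\operatorname{logit}\zeta_a}{C(b-a)}\to\infty,\qquad (\operatorname{logit}\xi)'\ge ct .$$
On $[a,b]$ the function $\xi\le\zeta_b$ stays away from $1$, so (7) gives $\log\omega=\operatorname{logit}\xi+O(1)$ there. Hence $\lambda_0\ge ct-O(1)\to+\infty$.

As $\tau\to1$, we have $\zeta_b\to1$, while $\zeta_a$ has a limit in $(0,\alpha)$. Again $t\to\infty$, but now $\log\omega=-\operatorname{logit}\xi+O(1)$ on $[a,b]$, so $\lambda_0\to-\infty$.

Thus $\lambda_0$ extends to a continuous map $\Gamma\to[-\infty,\infty]$, equal to $+\infty$ over $\tau=0$ and to $-\infty$ over $\tau=1$.

*Step 5: The contradiction.* Let $U_-$ be the set of $(\tau,\pi)\in\Gamma$ such that $F_\tau(\lambda)<0$ for some real $\lambda<\lambda_0$. Define $U_+$ likewise with $\lambda>\lambda_0$. Both sets are open in $\Gamma$. They contain the fibres over $0$ and $1$, respectively, and by (9) they cover $\Gamma$.

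They are also disjoint. Given real $\lambda_1<\lambda_0<\lambda_2$, choose $c_1,c_2>0$ such that
$$c_1e^{(\lambda_1-\lambda_0)x}+c_2e^{(\lambda_2-\lambda_0)x}$$
equals $1$ at both $x_1$ and $x_2$. This is possible because one term decreases and the other increases. By convexity, the sum is at most $1$ on $(x_1,x_2)$ and at least $1$ elsewhere. Multiplying by $e^{\lambda_0x}D_\tau(x)$ and integrating gives
$$c_1F_\tau(\lambda_1)+c_2F_\tau(\lambda_2)\ge F_\tau(\lambda_0)\ge0 .$$
So $F_\tau(\lambda_1)$ and $F_\tau(\lambda_2)$ are not both negative.

We have partitioned the connected set $\Gamma$ into two non-empty open sets, which is impossible. Hence some pair on the curve satisfies (5).

*Step 6: Removing (7).* For $\epsilon>0$, the functions $g_j-\epsilon h\in\mathcal E$ satisfy (7). Indeed, their $V$ is at most $y\bar y/\epsilon$, and any positive concave $V$ is at least $2V(1/2)y\bar y$.

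Steps 1–5 then give points $(r_\epsilon,s_\epsilon)$ at which (3) and (5) hold and $|\max_jH_{g_j}|\le\epsilon\log2$. These points stay bounded as $\epsilon\to0$, since $\max_jH_{g_j}$ has a negative limit at infinity. Any limit point satisfies (3)–(5). ∎

Now let $\psi:\mathbb R\to[0,\infty]$ be any function. Call a triple $(u,v,L)$ *$\psi$-admissible* if $0\le v\le u\le1$, $L\ge0$, $m=\alpha u+\bar\alpha v\in(0,1)$, and
$$\log(\bar m+me^{\lambda L})-\lambda Lm\le\psi(\lambda)\qquad\text{for all }\lambda\in\mathbb R .$$
With both suprema taken over $\psi$-admissible triples, define
$$T_{\alpha,\psi}(A,B)=\sup\{L(u-v):\ \mathrm{kl}(u\|m)\le A,\ \mathrm{kl}(v\|m)\le B\},$$
$$G_{\alpha,\psi}(J)=\sup\{L(u-v):\ j_\alpha(u,v)\le J\}.$$

**Theorem 2** (Upper bound for an arbitrary envelope). *If the CGF of $\ell$ under every $M_i$ is at most $\psi$, then*
$$\overline{\mathrm{gen}}\le\frac1n\sum_{i=1}^nT_{\alpha,\psi}(A_i,B_i)\le\frac1n\sum_{i=1}^nG_{\alpha,\psi}(J_i). \tag{10}$$
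*The same holds for $-\overline{\mathrm{gen}}$, with $\psi(\lambda)$ replaced by $\psi(-\lambda)$.*

*Proof.* Under $M_i$, let $X=\ell$ and $\eta=\alpha\,\mathrm dQ/\mathrm dM_i$, so that $\Delta_i=\operatorname{Cov}(X,\eta)/(\alpha\bar\alpha)$. Since $T_{\alpha,\psi}\ge0$, we may assume $\Delta_i>0$. The functions
$$g_1(y)=\frac y\alpha\log\frac y\alpha,\qquad g_2(y)=\frac{\bar y}{\bar\alpha}\log\frac{\bar y}{\bar\alpha}$$
belong to $\mathcal E$, and $\mathbb Eg_1(\eta)=A_i$, $\mathbb Eg_2(\eta)=B_i$.

Theorem 1 gives a pair with values $(a,\zeta_a)$ and $(b,\zeta_b)$, where $a<b$. Put
$$m=\Pr(Y=b),\qquad L=b-a,\qquad u=m\zeta_b/\alpha,\qquad v=m(1-\zeta_b)/\bar\alpha .$$
By (3), $u,v\in[0,1]$ and $L(u-v)=\Delta_i$. By (4), $\mathrm{kl}(u\|m)\le A_i$ and $\mathrm{kl}(v\|m)\le B_i$. By (5), the triple is $\psi$-admissible. This proves the first inequality.

The second follows from $j_\alpha(u,v)=\alpha\,\mathrm{kl}(u\|m)+\bar\alpha\,\mathrm{kl}(v\|m)$. For $-\overline{\mathrm{gen}}$, take $X=-\ell$. ∎

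Two-point pairs arise from actual learning problems, for every sample size.

**Example 1** (Subset learner). Let $u\in(0,1)$ be rational, $v\in[0,1]$ and $L\ge0$. Choose $N$ so that $uN$ is an integer and $\min(uN,\bar uN)\ge n$. The data are uniform on $\{1,\dots,N\}$, the hypotheses are the subsets of size $uN$, and $\ell(w,z)=L\,\mathbf 1\{z\in w\}$. With probability $v$, the algorithm outputs a uniformly chosen hypothesis containing all the samples. Otherwise it outputs a uniformly chosen hypothesis containing none of them.

Both $P_i$ and $Q$ are invariant under permutations of $\{1,\dots,N\}$. They are therefore uniform on each of the two orbits $\{z\in w\}$ and $\{z\notin w\}$, and they give the first orbit mass $v$ and $u$, respectively. Hence $\overline{\mathrm{gen}}=L(u-v)$, and $A_i,B_i,J_i,K_i$ equal their values for $P=\mathrm{Bern}(v)$ and $Q=\mathrm{Bern}(u)$.

**Theorem 3** (Optimality). *Fix $n$, $\alpha$, $\psi$ and $A,B,J\ge0$, and consider all learning problems that satisfy the assumption of Theorem 2.*

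1. *The supremum of $\overline{\mathrm{gen}}$ subject to $A_i\le A$ and $B_i\le B$ for all $i$ is $T_{\alpha,\psi}(A,B)$.*
2. *The supremum of $\overline{\mathrm{gen}}$ subject to $J_i\le J$ for all $i$ is $G_{\alpha,\psi}(J)$.*

In particular, the first bound in (10) is never larger than [1, Theorem 1] applied with the auxiliary distribution $M_i$. This covers sub-exponential and sub-gamma losses. In the sub-Gaussian case, Lemma 1 eliminates $L$.

**Theorem 4** (Sub-Gaussian losses). *If $\ell$ is $\sigma$-sub-Gaussian under every $M_i$, then*
$$|\overline{\mathrm{gen}}|\le\frac\sigma n\sum_{i=1}^nG_\alpha(J_i),\qquad G_\alpha(J)=\sup_{\substack{j_\alpha(u,v)\le J\\ 0<m<1}}|u-v|\sqrt{2\kappa(m)}, \tag{11}$$
*and $G_\alpha$ is the smallest non-decreasing function for which this holds. Moreover:*

1. *For $0<J\le h(\alpha)$,*
$$G_\alpha(J)\le\frac{1-2h^{-1}(\log2-J)}{\sqrt{\alpha\bar\alpha}}<\sqrt{\frac{2J}{\alpha\bar\alpha}}. \tag{12}$$
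2. *The first inequality in (12) is an equality for $\alpha=1/2$. For every fixed $\alpha$, the ratio of its two sides is $1-O(J^2)$ as $J\to0$.*
3. *The largest value of $G_\alpha$ is $G_\alpha(h(\alpha))=\sqrt{2\kappa(\alpha)}$.*

**Remark 1.** The proof of Theorem 2 applies to any two distributions. Applied to the laws of the training loss and the test loss, it replaces $A_i,B_i,J_i$ by divergences between real random variables. These are no larger, by data processing.

For heavy-tailed losses, an elementary argument extends the JS case of [9, Theorem 2] to every $\alpha$.

**Proposition 1** (Finite variance). *Suppose only that $\operatorname{Var}_{M_i}(\ell)\le\sigma^2$ for all $i$, and let $\delta_i=h^{-1}(h(\alpha)-J_i)$. Then*
$$|\overline{\mathrm{gen}}|\le\frac{\sigma}{n\alpha\bar\alpha}\sum_{i=1}^n\sqrt{\alpha\bar\alpha-\delta_i\bar\delta_i}.$$
*This bound is optimal in the sense of Theorem 3.*

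### B. $\alpha$-Rényi-Based Upper Bound

Bound (2) averages the two sub-Gaussian parameters. When the information is small, only the smaller parameter matters to first order. The proof is in Appendix B.

**Theorem 5.** *Let $\ell$ be $\sigma$-sub-Gaussian under $Q$ and $\gamma$-sub-Gaussian under every $P_i$, with $\sigma,\gamma>0$. Put $\sigma_-=\min(\sigma,\gamma)$ and $\sigma_+=\max(\sigma,\gamma)$. If $\epsilon_i:=2K_i/3\le1/2$ for all $i$, then*
$$|\overline{\mathrm{gen}}|\le\frac1n\sum_{i=1}^n\frac{\sigma_-\sqrt{K_i}+\sigma_+\epsilon_i\sqrt{2\log(1/\epsilon_i)}}{1-\epsilon_i}, \tag{13}$$
*where terms with $K_i=0$ are zero.*

*Conversely, let $\mathcal R(K)$ be the supremum of $|\overline{\mathrm{gen}}|$ under these sub-Gaussian assumptions when all $K_i\le K$. Then $\mathcal R(K)/\sqrt K\to\sigma_-$ as $K\to0$. There are also $c_\alpha,K_\alpha>0$, depending only on $\alpha$, such that*
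$$\mathcal R(K)\ge c_\alpha\Big(\sigma_-\sqrt K+\sigma_+K\sqrt{\log(1/K)}\Big)\qquad\text{for }0<K\le K_\alpha. \tag{14}$$

Both terms of (13) are therefore necessary. For bounded variables and the Hellinger distance, an inequality of this Bernstein type, with larger constants, appears in [18].

### C. Comparison of Upper Bounds

By (12), the bound (11) is strictly smaller than (1) whenever $\sigma>0$ and some $J_i$ is positive. The information-free constant $\sqrt{2h(\alpha)/(\alpha\bar\alpha)}$ of [1, Proposition 3] improves as follows.

| $\alpha$ | Constant in [1] | Optimal constant $\sqrt{2\kappa(\alpha)}$ |
|---|---|---|
| 0.5 | 2.355 | 2 |
| 0.25 | 2.449 | 2.096 |
| 0.1 | 2.688 | 2.344 |

These gains do not change the rate in $n$. By Theorem 3, no further gain is available from $\sigma$ and a bound on the $\alpha$-JS information alone.

In the Rényi case, the ratio of (2) to (13) tends to $\sqrt{\alpha\sigma^2+\bar\alpha\gamma^2}/\sigma_-$ as the information vanishes. This ratio exceeds one whenever $\sigma\ne\gamma$, and it is large when the training loss is much more concentrated than the test loss. At $\alpha=1/2$, the tight variance-based Hellinger bound of [10] has leading constant $(\sigma+\gamma)/2$. Under the sub-Gaussian assumptions, (13) improves on that constant by an unbounded factor too.

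## IV. Upper Bound Under Distribution Mismatch

Suppose the test data follow $\mu'$. Let $\overline{\mathrm{gen}}'$ be the expected test loss under $\mu'$ minus the expected training loss.

**Corollary 1.** *In the setting of Theorem 4, assume also that $\ell(w,\cdot)$ is $\sigma$-sub-Gaussian under $\alpha\mu+\bar\alpha\mu'$ for every $w$. Then*
$$|\overline{\mathrm{gen}}'|\le\sigma\,G_\alpha\big(\mathrm{JS}_\alpha(\mu'\|\mu)\big)+\frac\sigma n\sum_{i=1}^nG_\alpha(J_i).$$

*Proof.* By Remark 1 and Lemma 1, the first term bounds $|\mathbb E_{\mu'}\ell(w,\cdot)-\mathbb E_\mu\ell(w,\cdot)|$ for each $w$. Average over $W$ and add (11). ∎

By (12), this sharpens both terms of [1, Proposition 9].

## V. Numerical Example

Take the subset learner with $u=0.9$, $v=0.1$ and $L=1$, so that $\overline{\mathrm{gen}}=0.8$. For each $\alpha$, both bounds below use the smallest valid $\sigma$, which is given by Lemma 1.

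| $\alpha$ | $J_i$ | $\sigma$ | Bound (1) | Closed form in (12) |
|---|---|---|---|---|
| 0.5 | 0.368 | 0.500 | 0.858 | 0.800 |
| 0.25 | 0.286 | 0.486 | 0.848 | 0.805 |
| 0.1 | 0.146 | 0.459 | 0.828 | 0.807 |

The optimal bound (11) lies between $0.8$ and the last column.

For the Rényi bounds, take $\alpha=1/2$, $\sigma=1$, $\gamma=0.1$ and $\mathrm R_{1/2}(P_i\|Q)=10^{-4}$. Then (2) gives $0.0142$, while (13) gives $0.0031$.

## VI. Conclusion and Future Works

Under any CGF constraint on the mixture, two-valued losses are the worst case for the $\alpha$-JS generalization problem. This determines the optimal bound as a finite-dimensional supremum. For the $\alpha$-Rényi problem we found the optimal leading constant and the order of the second term. The exact Rényi trade-off at a fixed positive value of the information remains open.

## Appendix A. Proofs of Section III-A

*Proof of Theorem 3.* The upper bounds follow from Theorem 2, since $T_{\alpha,\psi}$ and $G_{\alpha,\psi}$ are non-decreasing. The value $0$ is attained by a constant hypothesis and a constant loss.

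Let $(u,v,L)$ be feasible for either supremum, with $u>v$. For $\vartheta\in(0,1)$ put
$$u_\vartheta=m+\vartheta(u-m),\qquad v_\vartheta=m+\vartheta(v-m).$$
This leaves $m$ unchanged, so the triple stays admissible. By convexity, neither KL term increases. Let $\vartheta\uparrow1$ through values for which $u_\vartheta\in(0,1)$ is rational. Example 1 then gives learning problems that satisfy the constraints and have $\overline{\mathrm{gen}}=\vartheta L(u-v)\to L(u-v)$. ∎

*Proof of Theorem 4.* For $\psi(\lambda)=\sigma^2\lambda^2/2$, Lemma 1 and the symmetry $(u,v)\mapsto(\bar u,\bar v)$ give $G_{\alpha,\psi}=\sigma G_\alpha$. Theorems 2 and 3 then give (11) and its optimality.

*Part 1.* For $y\in[0,1]$ define
$$\Phi(y)=\log2-h\Big(\frac{1+\sqrt y}2\Big)=\sum_{k\ge1}\frac{y^k}{2k(2k-1)}.$$
For $y<1$ we have $2\Phi'(y)=\int_0^1(1-yt^2)^{-1}\mathrm dt$. For $k\ge1$, Chebyshev's integral inequality for two non-decreasing functions, followed by Jensen's inequality, gives
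$$\Phi^{(k)}(y)=\frac{(k-1)!}{2}\int_0^1\frac{t^{2k-2}\,\mathrm dt}{(1-yt^2)^k}\ge\Phi^{(k)}(0)\int_0^1\frac{\mathrm dt}{(1-yt^2)^k}\ge\Phi^{(k)}(0)\big(2\Phi'(y)\big)^k. \tag{15}$$

Given $u,v$, let $U$ equal $2u-1$ with probability $\alpha$ and $2v-1$ otherwise. Put
$$y=(\mathbb EU)^2=(2m-1)^2,\qquad \nu=\operatorname{Var}U=4\alpha\bar\alpha(u-v)^2,\qquad z=2\Phi'(y)\nu .$$
Then $y+\nu\le1$. Since $\kappa(m)=4\Phi'(y)$, the objective in (11) equals $\sqrt{z/(\alpha\bar\alpha)}$.

We now use convexity of $\Phi$, then its Taylor expansion at $y$, and then (15). The expansion is valid up to $1$ because the coefficients of $\Phi$ are non-negative. We obtain
$$j_\alpha(u,v)=\mathbb E\Phi(U^2)-\Phi(y)\ge\Phi(y+\nu)-\Phi(y)=\sum_{k\ge1}\frac{\Phi^{(k)}(y)\nu^k}{k!}\ge\sum_{k\ge1}\frac{\Phi^{(k)}(0)z^k}{k!}. \tag{16}$$
The last series diverges for $z>1$. Hence $z\le1$ and $\Phi(z)\le j_\alpha(u,v)\le J$. Since $\sqrt{\Phi^{-1}(J)}=1-2h^{-1}(\log2-J)$, the first inequality in (12) follows. The second holds because $\Phi(z)>z/2$ for $z>0$.

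*Part 2.* Take $u=(1+x)/2$ and $v=(1-x)/2$. Then $U^2$ is constant, so the first inequality in (16) is an equality. If $\alpha=1/2$, then $y=0$ and the second is an equality too. As $x$ ranges over $[0,1]$, $j_{1/2}$ takes every value in $[0,\log 2]$.

For general $\alpha$, both $j_\alpha(u,v)$ and $\Phi(z)$ equal $\Phi'(y)\nu+\nu^2/12+O(x^6)$. Also, $J=j_\alpha(u,v)\sim2\alpha\bar\alpha x^2$ takes every small positive value. Therefore $z=\Phi^{-1}(J)(1-O(J^2))$.

*Part 3.* Let $\beta\sim\mathrm{Bern}(\alpha)$ and $L=\sqrt{2\kappa(m)}$. Let $X$ have law $L\cdot\mathrm{Bern}(u)$ given $\beta=1$, and $L\cdot\mathrm{Bern}(v)$ given $\beta=0$. Then $X$ is $1$-sub-Gaussian. By Jensen's inequality, as in [12], so is $\mathbb E[X|\beta]=Lv+L(u-v)\beta$. Lemma 1 gives $L|u-v|\le\sqrt{2\kappa(\alpha)}$. Equality holds at $(u,v)=(1,0)$, where $j_\alpha=h(\alpha)$. ∎

*Proof of Proposition 1.* With $\eta$ as in the proof of Theorem 2, we have $J_i=h(\alpha)-\mathbb Eh(\eta)$, so $\mathbb Eh(\eta)=h(\delta_i)$. By convexity of $\Phi$,
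$$\Phi\big(\mathbb E(2\eta-1)^2\big)\le\log2-\mathbb Eh(\eta)=\Phi\big((1-2\delta_i)^2\big).$$
This rearranges to $\operatorname{Var}\eta\le\alpha\bar\alpha-\delta_i\bar\delta_i$. The Cauchy–Schwarz inequality, applied to $\Delta_i=\operatorname{Cov}(\ell,\eta)/(\alpha\bar\alpha)$, gives the bound.

For $J>0$ and $\delta=h^{-1}(h(\alpha)-J)$, both steps are equalities when $\eta\in\{\delta,\bar\delta\}$ and the loss is affine in $\eta$. This corresponds to
$$m=\frac{\alpha-\delta}{1-2\delta},\qquad u=\frac{m\bar\delta}{\alpha},\qquad v=\frac{m\delta}{\bar\alpha},\qquad L=\frac{\sigma}{\sqrt{m\bar m}}.$$
The approximation in the proof of Theorem 3 preserves $m$ and $L$, and hence the variance. This proves optimality. ∎

## Appendix B. Proofs of Section III-B

**Lemma 2.** *Let $\beta=(2-\alpha)/3\in(1/3,2/3)$ and $\chi=(p-q)^2/(\beta p+\bar\beta q)$, with $0/0=0$. Then $\int\chi\le\frac2\alpha\mathrm R_\alpha(P\|Q)$.*

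*Proof.* Let $\Theta\sim\mathrm{Beta}(2-\alpha,1+\alpha)$, which has mean $\beta$. The classical integral representation of $r^\alpha$ can be written as
$$\alpha r+\bar\alpha-r^\alpha=\frac{\alpha\bar\alpha}2\,\mathbb E\frac{(r-1)^2}{1+\Theta(r-1)},\qquad r>0 .$$
To check it, note that both sides are analytic on $(0,\infty)$. Their Taylor series at $r=1$ agree, because $\mathbb E\Theta^k=\prod_{l=0}^{k-1}\frac{2-\alpha+l}{3+l}$.

By Jensen's inequality, replacing $\Theta$ by $\beta$ does not increase the right side. Put $r=p/q$, multiply by $q$, and extend by continuity to $pq=0$. Integration gives
$$\frac{\alpha\bar\alpha}2\int\chi\le1-\int p^\alpha q^{\bar\alpha}\le\bar\alpha\,\mathrm R_\alpha(P\|Q). \qquad ∎$$

*Proof of Theorem 5.* Fix $i$ and write $P=P_i$. We use only that $\int\chi\le K_i$ for some $\beta\in[1/3,2/3]$. This property is symmetric in $P$ and $Q$, so we may assume $\gamma\le\sigma$.

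Let $f=(q-p-\sqrt{\chi p})_+$. Where $q\le p$, we have $|q-p|\le\sqrt{\chi p}$. Where $q>p$, the identity $(q-p)^2=\chi\,(p+\bar\beta(q-p))$ gives $q-p\le\sqrt{\chi p}+\bar\beta\chi$. Therefore
$$0\le f\le q,\qquad |q-p-f|\le\sqrt{\chi p},\qquad \epsilon:=\int f\le\epsilon_i .$$
Now decompose
$$\Delta_i=\int(\ell-\mathbb E_P\ell)(q-p-f)+\int(\ell-\mathbb E_Q\ell)f+\epsilon\Delta_i .$$
By Cauchy–Schwarz and $\operatorname{Var}_P\ell\le\gamma^2$, the first integral is at most $\gamma\sqrt{K_i}$ in absolute value.

The second integral vanishes if $\epsilon=0$. Otherwise, $f/\epsilon$ is a probability density whose KL divergence from $q$ is at most $\log(1/\epsilon)$. The Donsker–Varadhan inequality $|\mathbb E_R\ell-\mathbb E_Q\ell|\le\sigma\sqrt{2\,\mathrm{KL}(R\|Q)}$ then bounds its absolute value by $\sigma\epsilon\sqrt{2\log(1/\epsilon)}$. This expression is increasing in $\epsilon$ on $(0,1/2]$, and (13) follows.

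For the lower bounds, set $\kappa(0)=\infty$. Example 1, Lemma 1 and rational approximation of $u$ give
$$\mathcal R(K)\ge|u-v|\min\big\{\sigma\sqrt{2\kappa(u)},\ \gamma\sqrt{2\kappa(v)}\big\}$$
for all distinct $u,v\in[0,1)$ with $K(u,v):=\frac2\alpha\mathrm R_\alpha(\mathrm{Bern}(v)\|\mathrm{Bern}(u))<K$.

First take $u=(1+x)/2$ and $v=(1-x)/2$. Then $K(u,v)\sim4x^2$ as $x\to0$, and $\kappa\ge2$. Hence $\mathcal R(K)\ge(1-o(1))\,\sigma_-\sqrt K$, where the $o(1)$ term does not depend on $\sigma$, $\gamma$ or $n$. Together with (13), this proves the limit.

Next take $(u,v)=(\delta,0)$ if $\sigma\ge\gamma$, and $(u,v)=(0,\delta)$ otherwise. Then $K(u,v)$ equals $-\frac2\alpha\log\bar\delta$ or $-\frac2{\bar\alpha}\log\bar\delta$, respectively. For small $K$, the choice $\delta=\alpha\bar\alpha K/4$ is feasible in both cases, and it gives $\mathcal R(K)\ge\sigma_+\delta\sqrt{2\kappa(\delta)}$. Since $\kappa(\delta)\sim\log(1/\delta)$, averaging the two lower bounds proves (14). ∎
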